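\documentclass[final]{siamltex}
\usepackage[vlined,algosection,ruled]{algorithm2e}
\usepackage{amsmath,amssymb}
\newcommand{\Tc}{T_{\mathrm{comm}}}
\newcommand{\Jm}{J_{\mathrm{mul}}}
\newcommand{\Jv}{J_{\mathrm{vis}}}

\title{Tight Scheduling Bounds and Batched Translations for the Parallel Butterfly Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\em butterfly algorithm} applies an integral operator to $N^d$ sources when its kernel has numerical rank $r$ on suitable pairs of boxes. With precomputed factors, $p\le N^d$ processes, latency $\alpha$, and inverse bandwidth $\beta$, the parallelization of Poulson, Demanet, Maxwell, and Ying takes $O(r^2\frac{N^d}{p}\log N+(\beta r\frac{N^d}{p}+\alpha)\log p)$ time. This bound is improved in two ways, with no further structure assumed of the kernel. First, the best running time of a cancellation-free schedule is determined up to a constant factor for every power of two $p\ge2$, including $p>N^d$, provided that $\alpha\ge\max(1,\beta)$, $N\ge 8$, and $r\le N^{d/12}$. The lower bound allows recomputation, merged stages, and asynchronous execution. Second, at the price of an entrywise error of $\delta$ relative to the largest entry, the factor $r^2$ is reduced to $r^{1+o(1)}$ once $N^d/p\ge(2r\log_2(N)/\delta)^{r^2}$. In particular, for fixed $r,\delta,\alpha,\beta$, large $N$, and $p\le N^{d-\Omega(1)}$, the time becomes $O(r^{1+o(1)}\frac{N^d}{p}\log N+\beta r\frac{N^d}{p}+\alpha\log p)$. All results are asymptotic and assume exact arithmetic.
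\end{abstract}

\section{Introduction}
The {\em butterfly algorithm}~\cite{MB,OWR,CDY} approximates the potentials
\[
  f(x)=\sum_y K(x,y)g(y)
\]
for kernels which are numerically of rank $r$ on $A\times B$ whenever the diameters of the {\em target box} $A$ and the {\em source box} $B$ have a small enough product. In $d$ dimensions, both domains are divided into $N^d$ leaf boxes, with $N$ a power of two. Each of $\log_2N$ stages then doubles the width of the source boxes and halves that of the target boxes, while keeping $r$ {\em weights} for every pair of boxes. Poulson, Demanet, Maxwell, and Ying~\cite{PDMY} showed that, given the low-rank factors, $p\le N^d$ processes can do this in time
\begin{equation}\label{old}
  O\left(r^2\frac{N^d}{p}\log N+\left(\beta r\frac{N^d}{p}+\alpha\right)\log p\right)
\end{equation}
when a message of $w$ words costs $\alpha+\beta w$. We will lower the arithmetic and bandwidth terms of \eqref{old}, remove the restriction $p\le N^d$, and show how far rescheduling alone can go.

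Throughout, $p\ge2$ is a power of two, $1\le r\le N^d$, and
\[
  \rho=2^d,\qquad L=\log N,\qquad n=N^d=\rho^L,\qquad m=n/p.
\]
Logarithms are binary unless marked otherwise, $\log^+=\max(0,\log)$, and implied constants depend only on $d$. A complex arithmetic operation is exact and takes unit time, and we assume that $\beta>0$ and $\alpha\ge\max(1,\beta)$. As in \eqref{old}, work which is independent of $g$ counts as precomputation and is not charged. We place one source and one target in each leaf box. The upper bounds extend to $O(1)$ points per box by $O(1)$ repetitions.

\subsection{Digits and translation operators}
Name a target by the base-$\rho$ digits $x_1\cdots x_L$ of its leaf box, coarsest digit first, and a source by $y_1\cdots y_L$, {\em finest} digit first. The $n$ pairs $(A,B)$ of level $\ell$, called {\em interactions}, are then the strings
\[
  z=x_1\cdots x_\ell\,y_{\ell+1}\cdots y_L.
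\]
Write $z'\sim_\ell z$ if the two strings agree outside position $\ell$. The algorithm is
\begin{equation}\label{rec}
  \mathsf w_0(y)=\mathsf v_y\,g(y),\qquad
  \mathsf w_\ell(z)=\sum_{z'\sim_\ell z}\mathsf T_\ell(z,z')\,\mathsf w_{\ell-1}(z'),\qquad
  \mathsf f(x)=\mathsf u_x^T\mathsf w_L(x),
\end{equation}
where $\mathsf u_x,\mathsf v_y\in\mathbb C^r$ and the {\em translation operators} $\mathsf T_\ell(z,z')$ of stages $\ell=1,\dots,L$ are arbitrary $r\times r$ matrices. Let $\mathsf K$ be the $n\times n$ matrix of the map $g\mapsto\mathsf f$, that is, the approximation of the kernel which is applied in \cite{PDMY}. For each interaction $z=(A,B)$ of level $\ell$, multiplying out the later and the earlier factors gives
\[
  \mathsf K|_{AB}=\mathsf U_z\mathsf V_z,\qquad \mathsf w_\ell(z)=\mathsf V_z\,g|_B,
\]
where $\mathsf U_z$ is $\rho^{L-\ell}\times r$ and $\mathsf V_z$ is $r\times\rho^\ell$.

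\subsection{Reducing communication}
The closest improvement of \eqref{old} that we know of is the hybrid layout of Liu et al.~\cite{Liu}. It needs a single all-to-all exchange when $p\le\sqrt n$, and about $\log(p^2/n)$ additional pairwise exchanges when $p$ is larger. For the FFT, Valiant's bulk-synchronous algorithm~\cite{Valiant} moves $O(m\log n/\log m)$ words per process, and Bruck et al.~\cite{Bruck} trade latency against bandwidth by varying the radix of an all-to-all exchange. Lower bounds for the FFT graph in various models appear in \cite{HK,ACS89,ACS90,SS,BSS}. In particular, \cite{BSS} matches Valiant's word count for bulk-synchronous algorithms without recomputation.

Our first result accounts for the rank, arithmetic, bandwidth, and latency simultaneously. For $p\le n$, define
\begin{equation}\label{comm}
  \Tc=\alpha\log p+\beta m\min(r,\sqrt p)+\beta rm\,\frac{\log^+(p/r^2)}{\log k},
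  \qquad k=2+\min\left(m,\frac{\beta rm}{\alpha}\right),
\end{equation}
and, for $p>n$, define
\[
  \tau_1=r^2m+\beta r\sqrt m,\qquad R=2+\frac{r^2+\beta r}{\alpha},\qquad \tau_2=\alpha\log R.
\]
A {\em schedule}, defined precisely in Section~\ref{sec:model}, is any parallel evaluation of \eqref{rec} which may reorder sums, recompute values, and multiply stages together in advance, but does not use cancellation. Its sources and targets are evenly distributed and not replicated.

\begin{theorem}\label{thm:sched}
There is a schedule with running time $O(T^\star)$, where
\[
  T^\star=\begin{cases}
    r^2m\log N+\Tc,& p\le n,\\[4pt]
    \left(\alpha+\tau_1+\dfrac{\tau_2}{\log(2+\tau_2/\tau_1)}\right)\log N,& p>n.
  \end{cases}
\]
If $N\ge8$ and $r\le n^{1/12}$, then every schedule takes $\Omega(T^\star)$ time.
\end{theorem}

For $p\le n$, $T^\star$ never exceeds the order of \eqref{old}. If $p\le r^2$, its bandwidth term is $\beta m\sqrt p$, which does not involve the rank. If $p\le n^{1-\gamma}$ with $\gamma>0$, and $\alpha/\beta\le\sqrt m$, then $k\ge n^{\gamma/2}$ and
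\begin{equation}\label{simple}
  \Tc=O(\beta rm/\gamma+\alpha\log p).
\end{equation}
For $\alpha=O(1)$, linear speedup continues up to $p\approx r^2n/\log 2r$ rather than stopping at $p=n$. Once $p\ge R^3n$, the time is $O(\alpha\log N)$.

\subsection{Avoiding quadratic translation costs}
For general kernels, the algorithms we know of spend order $r^2$ operations on each translation. Cheaper methods rely on special structure. Tensor-product interpolation of a smooth phase gives $O(r^{1+1/d})$ per translation~\cite{CDY,PDMY}. Linear complexity is reported in \cite{Tensor} for $d>1$ under a different, mode-by-mode low-rank hypothesis, and the recent $o(n\log n)$ algorithm of \cite{DFT} is for the Fourier transform.

By Theorem~\ref{thm:sched}, no schedule avoids the factor $r^2$, and Section~\ref{sec:need} shows that for generic factors no exact linear algorithm does either. However, $\mathsf K$ is itself only an entrywise approximation of the kernel, and a further error of the same kind suffices to break this barrier.

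\begin{theorem}\label{thm:batch}
Let $p\le n$ and $0<\delta\le1$, and put
\[
  b=\log\frac{2r\log N}{\delta},\qquad
  \sigma=\max\left(2,\ \min\left(r,\sqrt{(\log m)/b}\right)\right).
\]
For any factors in \eqref{rec}, there is a deterministic linear algorithm whose output satisfies
$\|\tilde{\mathsf f}-\mathsf Kg\|_\infty\le\delta\|\mathsf K\|_{\max}\|g\|_1$ for all $g$, and whose running time on $p$ processes is
\[
  O\left(\frac{2^{O(\sqrt{\log\sigma})}}{\sigma}\,r^2m\log N+\Tc\right).
\]
In particular, if $m\ge(2r\log(N)/\delta)^{r^2}$, the first term is $r\,2^{O(\sqrt{\log 2r})}\,m\log N$.
\end{theorem}

Here $\|\mathsf K\|_{\max}$ is the largest modulus of an entry. For fixed $r$ and $\delta$, the last condition only asks for polylogarithmically many points per process, though the exponent is large. We abbreviate $r\,2^{O(\sqrt{\log 2r})}$ as $r^{1+o(1)}$. Together with \eqref{simple}, this gives the bound in the abstract.

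\section{Parallelization}
We first fix the model and then prove the upper bounds of Theorem~\ref{thm:sched}. The algorithms combine known devices: the blocking of stages in \cite{Valiant}, the variable radix of \cite{Bruck}, the omission of the outermost levels as in \cite{CDY}, and the usual two-dimensional distribution of a dense matrix. Sharing a butterfly block among several processes is also suggested in \cite{Sayed}.

\subsection{Communication cost model}\label{sec:model}
We use the machine model of \cite{PDMY}. A message of $w\ge1$ words occupies the outgoing port of its sender and the incoming port of its receiver for time $\alpha+\beta w$, and each process has one port of each kind. The words must exist when the message starts and can be used when it ends. Within a team of $2^i$ processes, a vector of total length $w$ can be gathered, scattered, all-gathered, broadcast, reduced, or reduce-scattered in time
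\begin{equation}\label{coll}
  O(\alpha i+(\beta+1)w),
\end{equation}
where the term without $\alpha$ or $\beta$ is local work~\cite{Chan}.

Regard \eqref{rec} as a directed graph. Its nodes are the sources (level $-1$), the $rn$ scalar weights of each level $0,\dots,L$, and the targets (level $L+1$). There is an edge for each entry of each $\mathsf v_y$, $\mathsf T_\ell(z,z')$, and $\mathsf u_x$, whatever its value. In a {\em schedule}, each word has a {\em label}, which is a node, and equals the total contribution of some set of paths from the sources to that node. A process may
\begin{enumerate}
\item add two words with the same label and disjoint sets of paths;
\item multiply a word labeled $\nu$ by the total coefficient of the paths from $\nu$ to a node $\nu'$ of any later level, which extends its paths to $\nu'$ in all possible ways;
\item send copies of its words.
\end{enumerate}
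Each $g(y)$ begins on one process, its owner. The owner of each target must end with a word consisting of all paths to that target. No process owns more than $\lceil m\rceil$ sources or more than $\lceil m\rceil$ targets.

In the lower bound, the owners are otherwise arbitrary, memory is unlimited, all coefficients are available everywhere, and computation may overlap communication. Our algorithms use the distribution of \cite{PDMY}, in which the two domains are bisected repeatedly, cycling through the dimensions.

\subsection{Algorithm for $p\le N^d$ processes}\label{sec:few}
We will show that the cost is $O(r^2m\log N+\Tc)$. We may assume that
\[
  p=\rho^\lambda,\qquad m=\rho^\mu,\qquad \lambda\text{ is even},\qquad \mu=L-\lambda\ge1.
\]
Indeed, the largest such process count not exceeding $p$ is at least $p/\rho^2$. Moving the sources onto that many processes, and the results back, costs $O(\alpha+\beta m)$, and \eqref{comm} grows by at most a constant factor.

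For $0\le i\le\lambda$, consider the {\em window} of positions $\mathcal W_i=\{i+1,\dots,i+\mu\}$. In {\em layout} $i$, the weights of $z$ reside on the process whose name is formed by the $\lambda$ digits of $z$ outside $\mathcal W_i$. The sources are given in layout $0$, and the targets are wanted in layout $\lambda$. Since stage $\ell$ only mixes strings which differ in position $\ell$, all stages in $\mathcal W_i$ are local in layout $i$.

Sliding the window forward by $j\le\mu$ positions changes only digits $i+1,\dots,i+j$ of the process name. It is thus an all-to-all exchange within teams of $\rho^j$ processes, in which each process sends $rm/\rho^j$ words to each teammate. Performed in $\rho^j-1$ rounds, it costs at most $\alpha\rho^j+\beta rm$. We take $j$ to be the largest integer in $[1,\mu]$ with $\alpha\rho^j\le\rho\alpha+\beta rm$. A slide then costs $O(\alpha+\beta rm)$. Moreover $\rho^{j+1}\ge\min(m,\beta rm/\alpha)$, so that $j=\Omega(\log k)$.

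Near the two ends it is cheaper to send sources and potentials than weights. Let $a$ be the largest integer with $\rho^a\le\min(r,\sqrt p)$, so that $2a\le\lambda$. Algorithm~\ref{alg:few} forms only the levels $a,\dots,L-a$.

\begin{algorithm}
\DontPrintSemicolon
\tcp{Initialize level $a$ in layout $a$}
All-gather $g$ among processes whose names differ only in the first $a$ digits\;
$\mathsf w_a(z):=\mathsf V_z\,g|_B$ for each local $z=(A,B)$\;
\tcp{Translate weights}
$i:=a$; execute the stages in $\mathcal W_i$\;
\While{$i<\lambda-a$}{
  $i:=\min(i+j,\lambda-a)$\;
  Slide to layout $i$ and execute the remaining stages in $\mathcal W_i$\;
}
\tcp{Evaluate from level $L-a$}
Form $\mathsf U_z\mathsf w_{L-a}(z)$ for each local $z$\;
Reduce-scatter among processes whose names differ only in the last $a$ digits\;
\caption{Sliding-window butterfly algorithm for $p\le N^d$.}
\label{alg:few}
\end{algorithm}

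In layout $a$, the level-$a$ weights of a process depend on the $m\rho^a$ sources with a given suffix $y_{a+\mu+1}\cdots y_L$, and these are exactly the sources of its first team. Likewise, in layout $\lambda-a$, its weights of level $L-a$ contribute to the $m\rho^a$ targets with a given prefix $x_1\cdots x_{\lambda-a}$, which are those of its last team. The algorithm is therefore correct. By \eqref{coll}, its two ends take $O(\alpha\log p+\beta m\min(r,\sqrt p))$ communication time and $O(r\rho^am)=O(r^2m)$ operations. Each stage takes a further $O(r^2m)$ operations.

If $p\le r^2$, then $a=\lambda/2$ and the window never slides. Otherwise $\lambda-2a\le\log_\rho(p/r^2)+2$. The number of slides is then at most $\lambda$, and it is also $O(1+\log(p/r^2)/\log k)$. Using the first bound for the $\alpha$ terms and the second for the $\beta rm$ terms, and noting that now $\min(r,\sqrt p)=r$, we obtain $O(\Tc)$.

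\subsection{Algorithm for $p>N^d$ processes}
Several processes must now share each translation, and their broadcasts and reductions add latency to every stage. We offset this by spending spare arithmetic on merging stages. Pad $r$ to a power of two, skipping all operations on padded entries, and put
\[
  j=\min\left(L,\lceil\log_\rho(2+\tau_2/\tau_1)\rceil\right),\qquad s=r\rho^j.
\]
Multiply out the stages in consecutive groups of $j$. Each group consists of $n/\rho^j$ independent matrices of order $s$. A shorter final group is regarded as acting on the last $j$ digits, with its structural zeros skipped.

Let $t$ be the least power of two which is at least $\max(1,\,r\sqrt{m\rho^j},\,r/R)$, so that $t\le s$. Cut the matrices into $t\times t$ tiles. A group has $nr^2\rho^j/t^2\le p$ tiles, so each tile gets its own process. Cut the weight vectors into pieces of length $t_0=\min(r,t)$. The number of pieces is $n$ if $t_0=r$, and is at most the number of tiles otherwise, so each piece also gets its own home process.

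A group is applied in five steps:
\begin{enumerate}
\item Gather the $t/t_0$ pieces needed by each column of tiles, and send them to one process of that column.
\item Broadcast them within the column.
\item Multiply by the tiles.
\item Reduce within each row of tiles.
\item Send each result to one of its home processes, and scatter it among them.
\end{enumerate}
The teams in each collective are disjoint, so \eqref{coll} bounds the cost by $O(t^2+\beta t+\alpha\log(2s/t_0))$. We have $s/t_0\le\rho^jR$. Since $1+\beta\le2\alpha$ and $(r^2+\beta r)/R\le\alpha$, the choices of $t$ and $j$ give
\[
  t^2+\beta t=O(\alpha+\rho^j\tau_1)=O(\tau_1+\tau_2).
\]
A group thus costs $O(\alpha j+\tau_1+\tau_2)$. So do the initialization and the final evaluation, which need a broadcast and a reduction of one word among $r/t_0$ homes, and $O(t_0)$ local operations.

There are at most $2L/j$ groups, for a total of $O((\alpha+\tau_1+\tau_2/j)L)$. This is $O(T^\star)$ if $j<L$. It is also $O(T^\star)$ if $j=L$, because $R\le2+r^2+r$ implies
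\begin{equation}\label{tau}
  \tau_2=O(\alpha L).
\end{equation}

\section{Lower bounds}
Fix a schedule with running time $T$, and assume that $L\ge3$ and $r\le n^{1/12}$. We will follow one random path of the graph through the machine. Path routing has been used for communication bounds before, for instance in \cite{SHS}, and trade-offs along critical paths are studied in \cite{SCKD}. Here we also keep track of the times at which the path moves between processes.

\subsection{Traces and itineraries}
Let $\pi$ be a uniformly random path from a source to a target. It is specified by independent uniform choices of $x$, of $y$, and of one of the $r$ weight indices at each level. It contains a given source or target with probability $1/n$, and a given weight with probability $1/(rn)$.

Start from the final word of $x$ and walk backwards: from a received word to the word that was sent, from a product to its operand, and from a sum to the unique summand which contains the initial part of $\pi$. Every word encountered has its label on $\pi$, and the walk ends at $g(y)$. Read forwards, it is the {\em trace} of $\pi$. At most $pT/\beta$ words are transmitted in all, and so
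\begin{equation}\label{hops}
  \mathbb E[\text{number of transmitted weight-labeled words on the trace}]\le h:=\frac{T}{\beta rm}.
\end{equation}

An {\em itinerary} to a process $q$ is a possibly empty sequence of messages ending at $q$, in which each message after the first is sent by the receiver of the previous one, after its arrival. Give a message arriving at time $t$ the {\em slot} $\lfloor t/\alpha\rfloor\in\{1,\dots,S\}$, where $S=\lfloor T/\alpha\rfloor$. Slots increase strictly along an itinerary, and a process receives at most one message per slot. Working backwards from $q$, we see that {\em an itinerary to $q$ is determined by its set of slots}.

At least $\min(p,n)$ processes own a source, and each of them begins an itinerary to the owner of any fixed target. Hence $2^S\ge\min(p,n)$, and
\begin{equation}\label{lat}
  T\ge\alpha\log\min(p,n).
\end{equation}
We will also need
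\begin{equation}\label{io}
  \beta\lceil m\rceil\le2T.
\end{equation}
For $p>n$ this follows from \eqref{lat}. For $p\le n$, the owners of $x$ and $y$ differ with probability at least $1/2$, and then the trace contains a transmitted word. Any given word is on the trace with probability at most $1/n$, so $pT/(\beta n)\ge1/2$.

\subsection{Progress between messages}
The messages cut a trace into {\em visits}, each spent on a single process. A visit begins with an {\em entry}, which is a source or a received word, and ends with an {\em exit}, which is a sent word or the final word of a target.

A multiplication or visit which leads from a label of level $\ell'$ to one of level $\ell''$ has {\em span} $\ell''-\ell'$, and it {\em crosses} the stages $\ell$ with $\ell'<\ell\le\ell''$. Let $\mathcal I$ be the set of integers in $(L/3,2L/3]$, so that $|\mathcal I|=\Theta(L)$. Choose $\ell\in\mathcal I$ uniformly and independently of $\pi$. Exactly one multiplication and one visit of the trace cross $\ell$. Call their spans $\Jm$ and $\Jv$, so that $1\le\Jm\le\Jv$.

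\begin{lemma}\label{lem:span}
Let $F=T/(r^2mL)$ and $G=T/(\beta r\sqrt m\,L)$. For all $j\ge1$,
\[
  \Pr[\Jm\ge j]=O(F\,2^{-j/3}),\qquad
  \Pr[\Jv\ge j]\le\tfrac1{10}+O(G^2\,2^{-j/3}).
\]
\end{lemma}
\begin{proof}
Let $\nu$ and $\nu'$ be nodes which are $i$ levels apart and on opposite sides of a stage in $\mathcal I$. We claim that
\begin{equation}\label{pair}
  \Pr[\nu,\nu'\in\pi]\le\frac{\rho^2\,2^{-i/2}}{r^2n}.
\end{equation}
If both are weights, they fix $L+i$ digits of $(x,y)$ and two weight indices, so the probability is at most $\rho^{-i}/(r^2n)$. Otherwise they fix at least $L+i-2$ digits, and $i>L/3$, so that $r^2\le\rho^{L/6}\le\rho^{i/2}$. This proves \eqref{pair}.

The schedule has at most $pT$ multiplications, and one of span $i$ crosses $\ell$ with probability at most $i/|\mathcal I|$. By \eqref{pair} and a union bound, $\Pr[\Jm=i]=O(F\,i\,2^{-i/2})$. Summing over $i\ge j$ gives the first claim.

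For the second, give the $w$th word of a message begun at time $t$ the {\em stamp} $t+w\beta$. On each process, stamp the sources $0,-\beta,-2\beta,\dots$ and the targets $T+\beta,T+2\beta,\dots$. By \eqref{io}, all stamps lie in $[-2T,3T]$, and each process has at most $3T/\beta$ exits. The stamps of the entries of one process are at least $\beta$ apart. The {\em duration} of a visit, meaning its exit stamp minus its entry stamp, is at least $\beta$. The durations along a trace telescope, so their sum is at most $5T$.

Let $\theta=50T/|\mathcal I|$, and call a visit of span $i$ {\em slow} if its duration exceeds $i\theta$. The slow visits of any trace have total span at most $|\mathcal I|/10$, so $\ell$ is crossed by a slow visit with probability at most $1/10$. Given the exit of a visit of span $i$ which is not slow, there are at most $i\theta/\beta$ possible entries. By \eqref{pair}, such a visit crosses $\ell$ with probability at most
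\[
  \frac{i}{|\mathcal I|}\cdot\frac{3pT}{\beta}\cdot\frac{i\theta}{\beta}\cdot\frac{\rho^2\,2^{-i/2}}{r^2n}
  =O(G^2\,i^2\,2^{-i/2}).
\]
Summing over $i\ge j$ completes the proof.
\end{proof}

Taking $j=1$ shows that $F$ and $G$ are both $\Omega(1)$, that is,
\begin{equation}\label{work}
  T=\Omega\left((r^2m+\beta r\sqrt m)L\right).
\end{equation}
Since $\Jm\le\Jv$, the lemma also provides positive integers
\[
  j_1=O(\log(2+\min(F,G))),\qquad j_2=O(\log(2+G))
\]
with $\Pr[\Jm\ge j_1]\le1/8$ and $\Pr[\Jv\ge j_2]\le1/8$. By Markov's inequality, with probability at least $3/4$ over $\pi$, at least half of $\mathcal I$ is crossed by multiplications of span less than $j_1$. The same holds for visits and $j_2$. Anything of span at most $L/3$ which crosses a stage of $\mathcal I$ has weight labels at both ends, and different visits of positive span have entries of different levels. We conclude:
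\begin{itemize}
\item[(M)] If $j_1\le L/3$, then with probability at least $3/4$ the trace has at least $|\mathcal I|/(2j_1)$ multiplications which lead from a weight to a weight.
\item[(V)] If $j_2\le L/3$, then with probability at least $3/4$ the trace has at least $|\mathcal I|/(2j_2)$ transmitted words labeled by weights of distinct levels.
\end{itemize}

\subsection{Bound for $p\le N^d$ processes}
In view of \eqref{lat} and \eqref{work}, only the two bandwidth terms of \eqref{comm} remain. Let $q_1$ and $q_2$ be the processes which perform the first and the last multiplication of the trace. Every word transmitted between these two multiplications is labeled by a weight. By \eqref{hops}, with probability at least $1/2$ there is therefore an itinerary from $q_1$ to $q_2$ with at most $2h$ messages.

Process $q_1$ owns $y$ or receives a word labeled $y$, and $q_2$ owns $x$ or sends a word labeled $x$. Given the two processes, \eqref{io} leaves at most $m+T/\beta\le3hrm$ possibilities for each of $x$ and $y$. Counting the choices of $q_2$, the slots, $x$, and $y$ gives $n^2/2\le p\,(3hrm)^2\sum_{i\le2h}\binom Si$, or
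\begin{equation}\label{count}
  \frac{p}{18r^2}\le h^2\sum_{0\le i\le2h}\binom Si.
\end{equation}
If $h<1/2$, the sum equals one. Hence $h\ge\frac15\min(1,\sqrt p/r)$ in all cases, which says that $T=\Omega(\beta m\min(r,\sqrt p))$.

For the last term of \eqref{comm} we may assume that $p>r^2$, so that $h\ge1/5$. Put $\kappa=2+\beta rm/\alpha$. Then $S/\kappa\le h$, and
\[
  \sum_{0\le i\le2h}\binom Si\le\kappa^{2h}(1+1/\kappa)^S\le\kappa^{2h}e^h.
\]
Taking logarithms in \eqref{count} yields $h=\Omega(\log(p/r^2)/\log\kappa)$.

We claim that also $h=\Omega(L/\log(2+m))$. This is clear if $h\ge L$. Otherwise $G=h\sqrt m/L\le\sqrt m$, so that $j_2=O(\log(2+m))$, and it suffices to show that $h=\Omega(L/j_2)$. This follows from (V) and \eqref{hops} if $j_2\le L/3$, and from $h\ge1/5$ if not.

Since $\log p\le dL$ and $k=\min(\kappa,2+m)$, the two bounds together give $h=\Omega(\log(p/r^2)/\log k)$, as required.

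\subsection{Bound for $p>N^d$ processes}
Here \eqref{lat} and \eqref{work} give $T=\Omega((\alpha+\tau_1)L)$. For the remaining term we may assume that $T\le\tau_2L$, so that $\min(F,G)\le2\tau_2/\tau_1$. Put $j=j_1$ if $r\ge\beta$, and $j=j_2$ if $r<\beta$. In the latter case $G\le F$, because $m<1$. Thus $j=O(\log(2+\tau_2/\tau_1))$ in both cases, and it is enough to prove that $T=\Omega(\tau_2L/j)$. If $j>L/3$, this follows from \eqref{tau} and \eqref{lat}. Otherwise, let $c=\lceil|\mathcal I|/(4j)\rceil$.

Suppose that $r\ge\beta$. Take every other multiplication in (M). With probability at least $3/4$, this gives $c$ multiplications on the trace whose $2c$ end labels are weights of distinct levels. Fix a target $x$ for which the conditional probability is at least $3/4$. There are at most $2^S$ itineraries to its owner. An itinerary determines where the trace is at all times, which leaves at most $T$ multiplications that the trace could use. Any $c$ of them with $2c$ distinct end levels fix $2c$ weight indices, so they all lie on the trace with conditional probability at most $r^{-2c}$.

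If $r<\beta$, argue in the same way from (V). The messages of an itinerary contain at most $T/\beta$ words, and any $c$ of them labeled by weights of distinct levels all lie on the trace with conditional probability at most $r^{-c}$.

With $\Lambda=\max(r^2,\beta r)$, a union bound gives, in either case,
\[
  \frac34\le2^S\,\frac{(T/\Lambda)^c}{c!}\le(2e)^{T/\alpha}\left(\frac\alpha\Lambda\right)^c,
\]
where we used $(T/\alpha)^c/c!\le e^{T/\alpha}$. Hence $c\log^+(\Lambda/\alpha)=O(T/\alpha)$. Also $c=O(T/\alpha)$ by \eqref{lat}, and $\log R\le2+\log^+(\Lambda/\alpha)$. Therefore $T=\Omega(\alpha c\log R)=\Omega(\tau_2L/j)$, which completes the proof of Theorem~\ref{thm:sched}.

\section{Batched translations}
Fast matrix multiplication appears to be of no use in \eqref{rec}, since each translation operator is applied to only one vector. We will show that the operators can be rounded so coarsely that a process meets the same small submatrix many times within one stage. The corresponding vectors can then be multiplied together. Exploiting forced repetitions is the idea of the Four Russians and mailman algorithms~\cite{ADKF,LZ}. Here the repetitions occur between different operators acting on unrelated vectors.

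\subsection{Rounding equivalent-source translations}
Bounding the $L$ factors of \eqref{rec} one at a time would let a rounding error grow exponentially in $L$, and the resulting precision would be too high to force repetitions. We avoid this with the equivalent-source form of the algorithm~\cite{MB,OWR}, using skeletons of maximal volume~\cite{GT}. In that form, every {\em product} of consecutive translations has bounded entries.

\begin{lemma}\label{lem:round}
Let $\delta$ and $b$ be as in Theorem~\ref{thm:batch}. There is a recursion of the form \eqref{rec}, of rank $r$, whose matrix satisfies $\|\tilde{\mathsf K}-\mathsf K\|_{\max}\le\delta\|\mathsf K\|_{\max}$ and whose translation operators take all their entries from a set of at most $2^{8b}$ numbers.
\end{lemma}
\begin{proof}
For each interaction $z=(A,B)$ of each level, $\mathsf K|_{AB}$ has rank at most $r$. Among the sets of its columns which form a basis of its column space, choose one of maximal volume, indexed by $\hat B_z\subset B$. Then
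\[
  \mathsf K|_{AB}=\mathsf K|_{A\hat B_z}\mathsf Z_z
\]
for a unique $\mathsf Z_z$, whose entries have modulus at most one by Cramer's rule. Let $z'=(A',B')$ belong to an earlier level, with $A\subset A'$ and $B'\subset B$. Restrict the decomposition for $z'$ to the rows in $A$. As $\mathsf K|_{A\hat B_z}$ has independent columns, we obtain
\begin{equation}\label{nest}
  \mathsf Z_z(:,B')=\mathsf Z_z(:,\hat B_{z'})\,\mathsf Z_{z'}.
\end{equation}

For consecutive levels, take $\mathsf Z_z(:,\hat B_{z'})$ as the new translation operator. Fix $x$ and $y$, let $z_0,\dots,z_L$ be the interactions containing them, and let $\mathsf T_1,\dots,\mathsf T_L$ be the new operators along this chain. By \eqref{nest},
\[
  \mathsf T_{\ell'}\cdots\mathsf T_{\ell+1}=\mathsf Z_{z_{\ell'}}(:,\hat B_{z_\ell}),\qquad \ell<\ell',
\]
so every product of consecutive operators has spectral norm at most $r$. Take $\mathsf v_y=\mathsf Z_{z_0}$ and $\mathsf u_x^T=\mathsf K(x,\hat B_{z_L})$. Then \eqref{nest} gives $\mathsf K(x,y)=\mathsf u_x^T\mathsf T_L\cdots\mathsf T_1\mathsf v_y$. The blocks of levels $0$ and $L$ are single columns and rows, so $\|\mathsf v_y\|_2\le1$ and $\|\mathsf u_x\|_2\le\|\mathsf K\|_{\max}$. Pad all factors with zeros to dimension $r$.

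Now round the real and imaginary parts of the entries of all translation operators to the nearest multiple of $\eta=\delta/(2r^3L)$. This changes each operator by at most $r\eta$ in norm. When the perturbed product is expanded, a term with $i$ perturbations contains at most $i+1$ unperturbed consecutive products. Since $r^2L\eta\le1$, the total change is at most
\[
  \sum_{i=1}^L\binom Li r^{i+1}(r\eta)^i=r\left((1+r^2\eta)^L-1\right)\le2r^3L\eta=\delta.
\]
Finally, a rounded entry has at most $(2/\eta+3)^2\le(10r^3L/\delta)^2\le2^{8b}$ possible values.
\end{proof}

\subsection{Applying one matrix to many vectors}
Lotti and Romani~\cite{LR} showed that an $s\times s$ matrix can be applied to sufficiently many vectors in $s^{1+o(1)}$ operations per vector. We need control over the number of vectors, and so we include a direct proof. It is an instance of the group-theoretic method of Cohn, Kleinberg, Szegedy, and Umans~\cite{CKSU}, modeled on the simplest construction of Coppersmith and Winograd~\cite{CW}.

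\begin{lemma}\label{lem:many}
For each $s\ge2$ there is an integer $M_s\le2^{O(s^2)}$ such that, after precomputation, any $s\times s$ matrix can be applied to $M_s$ vectors with $s\,2^{O(\sqrt{\log s})}$ additions and multiplications by constants per vector.
\end{lemma}
\begin{proof}
First consider a $q\times q$ matrix $\mathsf C$, with $q\ge2$, and the group $H=(\mathbb Z_{q+1}^2)^q$, whose elements have $q$ coordinates, each of them a pair. Index $M=q^{2q-1}$ vectors by $(c,\zeta)$, where $1\le c\le q$ and $\zeta$ is a list of $q-1$ pairs from $\{1,\dots,q\}^2$. Note that
\[
  qM\le|H|=(q+1)^{2q}\le e^2qM.
\]
Place entry $j$ of vector $(c,\zeta)$ at the point of $H$ whose $c$th coordinate is $(j,0)$ and whose other coordinates are $\zeta$, and put zeros elsewhere. Convolve with the function $\phi$ which equals $\mathsf C(i,j)$ at every point with one coordinate $(-j,i)$ and all others $(0,0)$, for $1\le i,j\le q$, and which vanishes elsewhere. Read entry $i$ of result $(c,\zeta)$ at the point whose $c$th coordinate is $(0,i)$ and whose other coordinates are $\zeta$.

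To verify the result, subtract from this output point the input point of entry $j$ of a vector $(c',\zeta')$. If $c\ne c'$, the difference is nonzero in both coordinates $c$ and $c'$, so $\phi$ vanishes on it. If $c=c'$, its $c$th coordinate is $(-j,i)$, so $\phi$ equals $\mathsf C(i,j)$ when $\zeta=\zeta'$ and zero otherwise. The convolution thus applies $\mathsf C$ to all $M$ vectors. Diagonalizing it by the Fourier transform on $H$ gives
\begin{equation}\label{diag}
  \mathsf I_M\otimes\mathsf C=\mathsf P\,\Delta(\mathsf C)\,\mathsf Q,
\end{equation}
where $\Delta(\mathsf C)$ is diagonal of order $|H|$, and $\mathsf P$ and $\mathsf Q$ do not depend on $\mathsf C$. Each of the latter can be applied in $O(q^2|H|)$ operations by direct transforms along the $2q$ cyclic axes.

A matrix $\mathsf C$ of order $q^h$ is a sum of $h$-fold Kronecker products of $q\times q$ matrices. Taking Kronecker products of \eqref{diag} and summing, we find that $\mathsf I_{M^h}\otimes\mathsf C$ equals $\mathsf P^{\otimes h}\Delta\,\mathsf Q^{\otimes h}$ for some diagonal $\Delta$, up to a fixed reordering of indices. Apply the Kronecker powers one factor at a time, each to at most $|H|^{h-1}$ vectors. The cost is $O(hq^2|H|^h)$, which is $O(hq^2e^{2h}q^h)$ for each of the $M^h$ vectors.

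Choose $h=\lceil\sqrt{\log s}\,\rceil$ and $q=2^h$, so that $s\le q^h\le4^hs$, and pad the given matrix with zeros. The cost per vector is $s\,2^{O(h)}$, and $M_s=M^h$ satisfies $\log M_s\le2h^22^h=O(s^2)$.
\end{proof}

\subsection{Algorithm with batched translations}
We can now prove Theorem~\ref{thm:batch}. Run the algorithm of Section~\ref{sec:few} on the recursion of Lemma~\ref{lem:round}. The error bound follows from that lemma, and the communication time is still $O(\Tc)$. Only the execution of the local stages will change.

Let $s=\lfloor c_0\sigma\rfloor$, where $c_0\le1/2$ is a small absolute constant. If $s<2$, then $\sigma$ is bounded and ordinary translations already meet the claim. Otherwise $s\le r$ and $bs^2\le c_0^2\log m$, and we use Algorithm~\ref{alg:batch}.

\begin{algorithm}
\DontPrintSemicolon
\tcp{Precomputation}
Cut the local translation operators into $s\times s$ tiles, padding with zeros\;
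Collect equal tiles into as many batches of size $M_s$ as possible\;
\tcp{Translate weights}
\ForEach{batch}{
  Apply its common tile to the $M_s$ weight segments using Lemma~\ref{lem:many}\;
}
Apply the leftover tiles directly\;
Add each product into its segment of the new weights\;
\caption{One local stage with batched translations.}
\label{alg:batch}
\end{algorithm}

A process has $O(mr^2/s^2)$ tiles in each stage. The batched products, together with the $O(s)$ work per tile for copying and accumulating segments, therefore cost
\[
  O\left(\frac{mr^2}{s^2}\cdot s\,2^{O(\sqrt{\log s})}\right)
  =O\left(\frac{2^{O(\sqrt{\log\sigma})}}{\sigma}\,r^2m\right).
\]
There are at most $2^{8bs^2}$ different tiles, and fewer than $M_s$ copies of each are left over. The leftovers thus cost at most $2^{8bs^2}M_s\cdot2s^2=2^{O(bs^2)}$ operations, which is at most $m$ if $c_0$ is small enough.

There are at most $L$ stages. The two ends of Algorithm~\ref{alg:few} add $O(r^2m)$ operations, which is within the claimed bound because $\sigma=O(L)$. Lastly, $m\ge(2r\log(N)/\delta)^{r^2}$ means that $\log m\ge r^2b$, and then $\sigma=\max(2,r)$. This proves Theorem~\ref{thm:batch}.

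\subsection{The need for rounding}\label{sec:need}
The saving in Theorem~\ref{thm:batch} is not available to exact linear algorithms. Suppose that $N\ge64$, that $r\le n^{1/12}$, and that the coefficients in \eqref{rec} are algebraically independent over $\mathbb Q$.

Consider the $|\mathcal I|+1$ levels adjacent to the stages in $\mathcal I$. Their boxes contain at least $r$ points each. Hence $\mathsf U_z$ and $\mathsf V_z$ have rank $r$ for some choice of coefficients (identity translations, with spanning sets of $\mathsf u_x$ and $\mathsf v_y$), and therefore also for independent ones. In the notation of Lemma~\ref{lem:round}, the matrix $\mathsf G_z=\mathsf V_z(:,\hat B_z)$ is then invertible, $\mathsf V_z=\mathsf G_z\mathsf Z_z$, and the original operators satisfy
\[
  \mathsf T_\ell(z,z')=\mathsf G_z\,\mathsf Z_z(:,\hat B_{z'})\,\mathsf G_{z'}^{-1},\qquad \ell\in\mathcal I.
\]
The entries of $\mathsf Z_z$ are rational functions of those of $\mathsf K$. The left-hand sides have $\rho r^2n|\mathcal I|$ independent entries, while the $\mathsf G_z$ have $r^2n(|\mathcal I|+1)$ entries in total. The field generated by the entries of $\mathsf K$ thus has transcendence degree at least $r^2n((\rho-1)|\mathcal I|-1)=\Omega(r^2n\log N)$. A linear straight-line program which applies $\mathsf K$ exactly must multiply by at least that many constants.

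\section{Conclusions and future work}
The running time of the best cancellation-free schedule for the butterfly algorithm was determined up to a constant factor for all power-of-two process counts $p\ge2$, assuming that $N\ge8$, $r\le N^{d/12}$, and $\alpha\ge\max(1,\beta)$. Its arithmetic term was then beaten by rounding the translation operators in bases where errors accumulate only linearly, and batching the resulting repetitions. For fixed rank, accuracy, and machine parameters, large $N$, and $p\le N^{d-\Omega(1)}$, the two results together replace \eqref{old} by
\[
  O\left(r^{1+o(1)}\frac{N^d}{p}\log N+\beta r\frac{N^d}{p}+\alpha\log p\right).
\]

No experiments have been performed. Algorithm~\ref{alg:few} uses only standard collectives and would be the natural one to implement. By contrast, the problem sizes at which Algorithm~\ref{alg:batch} pays off are far beyond practical ones, and it gives no asymptotic saving when $\log(1/\delta)$ is comparable to $\log(N^d/p)$. We have not analyzed its precomputation cost or its floating-point behavior.

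Finally, the communication lower bounds apply only to schedules. Coding has recently been shown to beat routing for data rearrangement in external memory~\cite{LLL}, and our proofs do not exclude a similar gain for the exchanges in Algorithm~\ref{alg:few}.

\end{document}
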